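# Asymptotically Exact Error Bounds for Continuous-Time Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector field of a differential equation can be learned from sampled trajectories by conditioning a Gaussian process (GP) on a multistep formula. Ensinger et al. (2024) bound the resulting error by the posterior standard deviation times a factor that depends on the number of samples and on high derivatives of the unknown field. We remove both dependencies for kernels with Sobolev smoothness. For a Matérn kernel of smoothness $\nu>1$ and steps of size at most $h$, the new bound has the optimal order $h^\nu$ along the trajectories. We then determine the best possible bound, including its constant. For this purpose, we evaluate the GP at intermediate states computed from the data, which keeps inference exact. On separated data, the resulting error band coincides, up to a factor $1+O(h)$, with the set of values of all admissible vector fields whose flow reproduces the data. This holds at every test point and uniformly in the number of samples. Finally, we show that no bound based on classical multistep residuals has this property in general, even if it is optimal for those residuals.

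## 1 Introduction

Consider an autonomous ordinary differential equation (ODE)
$$\dot x(t)=f(x(t)),\qquad f:\mathbb R^d\to\mathbb R^d, \tag{1}$$
whose right-hand side is unknown. We observe $N$ states $x_n=x(t_n)$ with possibly irregular steps $h_n=t_{n+1}-t_n\le h$. The task is to estimate $f$ and to certify the error.

Ensinger et al. (2024) insert the data into an $M$-step method of order $P$ and condition a GP on the resulting linear equations. Their main theorem concerns noiseless data. It assumes that a component $f_u$ has norm at most $C$ in the reproducing kernel Hilbert space (RKHS) of the kernel, and that the time derivatives of order $P+1$ and $P+2$ of the solution are bounded by $L$. In the form proved in their appendix, it reads
$$|f_u(z)-\mu_u(z)|\le\sigma(z)\Big(C+C_\epsilon\lambda^{-1/2}\big\|((K+\tau I)^{-1}+I)^{-1}\big\|^{1/2}\Big). \tag{2}$$
Here $\mu_u$ and $\sigma^2$ are the posterior moments, $K$ is the Gram matrix, and $\lambda=1+\tau\ge1$ is the jitter. The constant $C_\epsilon$ is proportional to $L(N-M)h^{P+1}$ times the absolute sum of the coefficients.

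This bound leaves three issues open. The constant $L$ is additional prior knowledge. The factor in front of $\sigma$ grows with $N$, and no rate is given for $\sigma$. Most importantly, it is unclear how much of the width is forced by the data.

The last question is nonlinear, because the data constrain the flow of $f$. We answer it with a scheme whose truncation error is smaller, by a full power of $h$, than the uncertainty that the data leave about $f$. Our contributions are

- an error bound free of $N$ and $L$, with rate $h^\nu$, for the estimator of Ensinger et al. and for a variant with intermediate states (Theorem 1);
- our main result, that the bound for this variant is optimal among all methods, at every point, up to a factor $1+O(h)$ (Theorem 2); and
- an example in which every bound based on classical multistep residuals loses a factor of at least $\sqrt{5/3}-o(1)$ (Theorem 3).

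## 2 Technical Background

We first collect the tools we need. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.1 Gaussian Process Regression

Let $k$ be a kernel on $\mathbb R^d$ with RKHS $H$ and norm $\|\cdot\|_k$. Let $\mathcal L=(\mathcal L_n)_{n\in\mathcal S}$ be finitely many linear combinations of point evaluations. Write $K=\mathcal L\mathcal L^*$ and $k(z)=\mathcal Lk(z,\cdot)$. Conditioning a centered GP on observations $Y_u\in\mathbb R^{\mathcal S}$ with jitter $\lambda>0$ gives
$$\mu_u(z)=k(z)^T(K+\lambda I)^{-1}Y_u,\qquad \sigma^2(z)=k(z,z)-k(z)^T(K+\lambda I)^{-1}k(z).$$
We also use the data-fit term $Q_u=Y_u^T(K+\lambda I)^{-1}Y_u\ge0$.

**Sobolev smoothness:** We assume that $H$ embeds continuously into $H^s(\mathbb R^d)$, where
$$\nu:=s-d/2>1 .$$
The largest integer strictly below $\nu$ is denoted by $\ell$. Elements of $H^s$ have bounded continuous derivatives up to order $\ell\ge1$. For the Matérn kernel of smoothness $\nu$, we have $H=H^s$ with equivalent norms (Wendland 2005). For the squared-exponential (ARD) kernel, the embedding holds for every $s$.

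### 2.2 Numerical Integration

**Multistep integrators:** An $M$-step method with coefficients $a_{jn},b_{jn}$ has order $P$ if $\sum_{j=0}^Ma_{jn}G(t_{n+j})=\sum_{j=0}^Mb_{jn}G'(t_{n+j})$ for all polynomials $G$ of degree at most $P$. We normalize and bound the coefficients by
$$\sum_jb_{jn}=1,\qquad \sum_j\big(|a_{jn}|(t_{n+j}-t_n)+|b_{jn}|\big)\le\Lambda. \tag{3}$$
Adams and backward-difference methods satisfy (3) on grids with bounded ratios of neighboring steps.

**Gauss quadrature:** Let $\theta_j$ and $w_j>0$ be the nodes and weights of the $J$-point Gauss–Legendre rule on $[0,1]$. The rule is exact up to degree $2J-1$. For $J>\ell$, Jackson's theorem therefore gives
$$\Big|\sum_jw_j\varphi(\theta_j)-\int_0^1\varphi\Big|\le c_\ell J^{-\ell}\|\varphi^{(\ell)}\|_\infty. \tag{4}$$
The rules converge weakly to Lebesgue measure, which has no atoms. Hence
$$\sup_{I\subset[0,1]\text{ interval}}\Big|\sum_{\theta_j\in I}w_j-\operatorname{length}(I)\Big|\to0\qquad(J\to\infty). \tag{5}$$

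## 3 Method

**Main idea:** A step of the data determines the time average
$$\mathcal I_ng=\frac1{h_n}\int_{t_n}^{t_{n+1}}g(x(t))\,dt$$
for $g=f$. The path in this integral is unknown, but it has one more derivative than $f\circ x$. Interpolating the path thus costs $h^{\nu+1}$. A classical multistep formula in effect approximates $f\circ x$ by a polynomial, which costs $h^\nu$. The uncertainty left by separated data turns out to be at least of order $h^\nu$, so only the first error is negligible.

**Common setup:** The field $f$ belongs to
$$\mathcal B=\{g:\mathbb R^d\to\mathbb R^d:\ \|g_u\|_k\le C\text{ for }u=1,\dots,d\}.$$
The data are exact samples of finitely many trajectories. A *step* $n$ is a pair of consecutive times $t_n<t_{n+1}$ on one trajectory, which we denote by $x$. All steps satisfy $h_n\le h\le1$.

We fix an integer $P\ge s$. Each trajectory is observed for a time of at least $\omega h$, where $\omega=4\Lambda P^2(M+1)$. Constants $c$ may change from line to line and depend only on $d,k,s,C,P,M,\Lambda$. In particular, they do not depend on $h$, $\lambda$, or the number, length and location of the trajectories.

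### 3.1 Data Processing and Kernels

**Classical scheme:** This is the estimator of Ensinger et al. For each $n$ with $M$ successors on its trajectory, set
$$Y_{n,u}=\sum_ja_{jn}x_{n+j,u},\qquad \mathcal L_ng=\sum_jb_{jn}g(x_{n+j}).$$

**Interpolated scheme:** This scheme needs no condition on step ratios, and we set $M=P$ and $\Lambda=1$. On each trajectory, mark the first sampling time. Then repeatedly mark the first sampling time that is at least $h$ later than the last marked one. Consecutive marked times differ by between $h$ and $2h$.

For step $n$, choose $P+1$ consecutive marked times that include the last marked time not exceeding $t_n$. Let $p_n$ be the polynomial of degree at most $P$ that interpolates the states at these times. With $J\ge\max(P,h^{-1/\ell})$, set
$$Y_{n,u}=\frac{x_{n+1,u}-x_{n,u}}{h_n},\qquad \mathcal L_ng=\sum_{j=1}^Jw_j\,g(z_{jn}),\qquad z_{jn}=p_n(t_n+\theta_jh_n).$$
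The points $z_{jn}$ depend on the data alone. Inference is therefore a single linear solve with
$$K_{nm}=\sum_{i,j}w_iw_j\,k(z_{in},z_{jm}).$$
There is still one row per step, but each entry costs $J^2$ kernel evaluations.

**Selection of observations:** Partition $\mathbb R^d$ into the cubes $h(j+[0,1)^d)$, $j\in\mathbb Z^d$. For an index set $\mathcal S$, let $D(\mathcal S)$ be the largest number of $n\in\mathcal S$ whose $x_n$ lie in one cube.

This number can always be made bounded. In each cube, restrict the functionals $\mathcal L_n$ to the polynomials on $\mathbb R^d$ of degree less than $P$. Among these restrictions, select a basis of their span with maximal volume. The selected indices form a set $\mathcal S_0$ with
$$D(\mathcal S_0)\le\binom{P-1+d}{d}.$$

### 3.2 Error Estimates for Multistep Methods

**Theorem 1 (Multistep error).** *Let $\kappa=0$ for the classical scheme and $\kappa=1$ for the interpolated scheme. Condition on any index set $\mathcal S$ with any $\lambda>0$.*

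*(i) For all $z\in\mathbb R^d$ and all $u$,*
$$|f_u(z)-\mu_u(z)|\le\sigma(z)\sqrt{C^2-Q_u+c\,D(\mathcal S)\,h^{2\nu+2\kappa}/\lambda}.$$

*(ii) If $\mathcal S\supset\mathcal S_0$ and $\lambda\le h^{2\nu}$, then $\sigma(x(t))\le ch^\nu$ throughout the observed time span of every trajectory.*

Take $\mathcal S=\mathcal S_0$. With $\lambda=h^{2\nu}$, the classical scheme has error at most $c\,\sigma(z)$. With $\lambda=h^{2\nu+1}$, the interpolated scheme satisfies
$$|f_u(z)-\mu_u(z)|\le\sigma(z)\sqrt{C^2-Q_u+ch}. \tag{6}$$
Both bounds are $O(h^\nu)$ along the trajectories, however long or recurrent these are. For the ARD kernel, every algebraic rate is attained by choosing $P$ large. In comparison, when $L$ is derived from the Matérn norm bound, the right-hand side of (2) is at least of order $h^{\nu-3/2}$ (Appendix A.3).

### 3.3 Optimality of the Estimates

Let $\Phi^g_t$ denote the flow of $g$. The set
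$$V(z)=\{g(z):\ g\in\mathcal B,\ \Phi^g_{h_n}(x_n)=x_{n+1}\text{ for all steps }n\}$$
describes exactly what the data and the norm bound reveal about $f(z)$. Any error region that is valid on $\mathcal B$ contains $V(z)$, whichever method produced it. We compare $V(z)$ with the GP boxes
$$B_\delta(z)=\{y\in\mathbb R^d:\ (y_u-\mu_u(z))^2\le\sigma^2(z)\,(C^2-Q_u+\delta)\text{ for all }u\}.$$

Let $\Gamma_n$ be the segment from $x_n$ to $x_{n+1}$ and $\bar x_n$ its midpoint. We call the data *$q$-separated* if $\operatorname{dist}(\bar x_n,\Gamma_m)\ge qh$ for all steps $m\ne n$. This can be checked from the data. For a fixed injective trajectory on a compact time interval, with $\min_nh_n/h$ bounded below, it holds with a fixed $q>0$ once $h$ is small. It also allows trajectories that fill a region with $N\asymp h^{-d}$ samples.

**Theorem 2 (Asymptotic exactness).** *Let $H=H^s$ with equivalent norms, and let the data be $q$-separated. Use the interpolated scheme on all steps with $0<\lambda\le h^{2\nu+1}$. There are $c,h_0>0$, depending also on $q$, such that for $h\le h_0$ and all $z\in\mathbb R^d$,*
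$$B_{-ch}(z)\subset V(z)\subset B_{ch}(z).$$
*Moreover, $\sigma(z)\ge h^\nu/c$ and $Q_u\le\|f_u\|_k^2+ch$.*

Suppose that the norm bound is strict, so that $\|f_u\|_k^2\le C^2-\gamma$ for all $u$ and some $\gamma>0$. For small $h$, the side lengths of the two boxes then differ by a factor $1+O(h/\gamma)$. No method can narrow (6) by more than this factor, at any test point and for any such data set. In particular, the rate $h^\nu$ is optimal.

Intermediate states are essential for this result. A field that agrees with $f$ at the sampled states has the same classical residual $Y_u-\mathcal Lf_u$ as $f$. Any bound deduced from the norm bound and from constraints on this residual must therefore cover all such fields in $\mathcal B$. This applies to (2), to Theorem 1 with $\kappa=0$, and to the optimal bounded-noise estimates of Lahr et al. (2025, 2026) applied to classical residuals.

**Theorem 3 (Gap of the classical scheme).** *Let $d=1$ and $\|g\|_k^2=\int(g''^2+2g'^2+g^2)$, which corresponds to a Matérn kernel with $\nu=3/2$. Fix $f$ with $\|f\|_k<C$ and a nonconstant trajectory on $[0,T]$, sampled with constant step $h\to0$. Consider any interval that contains $g(\bar x_n)$ for all $g\in\mathcal B$ that agree with $f$ at the sampled states. Uniformly in $n$, it is at least $\sqrt{5/3}-o(1)$ times as long as the interval $B_{ch}(\bar x_n)$ of Theorem 2.*

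All proofs are given in Appendix A.

## 4 Related Work

The closest work is that of Ensinger et al. (2024), whose setting and classical scheme we adopt. The convergence of multistep discovery was studied by Keller and Du (2021), Du et al. (2022) and Zhu et al. (2022). Liu and Gu (2026) extend grid estimates to whole trajectories. These papers use constant steps and give no posterior error bands. Leung and Paré (2025) treat variable steps, and Hu et al. (2026) treat kernel models of Hamiltonians. Both obtain bounds with a separate integrator bias. Padula et al. (2026) prove convergence for a GP trained on finite differences. For noisy data, Schötz and Siebel (2024) give minimax lower bounds. Theorem 2 concerns a different quantity, namely the exact uncertainty for an individual noiseless data set.

For linear observations, the set of consistent values is classical (Golomb and Weinberger 1959). Versions for bounded noise are due to Hashimoto et al. (2022), and optimal ones to Lahr et al. (2025, 2026). Theorem A.1 below is the standard identity behind these results. They are optimal when the noise is an arbitrary element of a given set. Here, the residual is itself determined by $f$, and we construct fields that satisfy the nonlinear flow constraints exactly.

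Fitting an ODE in integral form is also an established idea. It underlies occupation kernels (Rosenfeld et al. 2019), and integration along an estimated path appears in Dattner and Klaassen (2015), Russo et al. (2021) and Dai and Li (2022). Noren et al. (2023) use integrators whose stages become explicit once the data are inserted. Our interpolated scheme belongs to this family, and the contribution is its sharp analysis. The selection of $\mathcal S_0$ is a barycentric spanner (Awerbuch and Kleinberg 2004). Theorem A.4 uses the norming-set argument from scattered data approximation (Wendland 2005).

## 5 Conclusion and Future Work

For Matérn kernels and separated data, one exact GP inference recovers the full pointwise uncertainty about a vector field up to a factor $1+O(h)$. The upper bounds hold without separation and for all kernels with sufficient Sobolev smoothness.

Our results are theoretical and have several limits. Unlike (2), they require a Sobolev embedding, a norm bound on every component, and an order $P\ge s$. The constant $c$ is not evaluated, although it enters (6) only in a vanishing term. Exactness remains open for the ARD kernel and for unseparated data. Measurement noise is excluded, as it is in (2).

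## Appendix A: Proofs

We first describe the posterior variationally and estimate the local errors. Theorem 1 combines these two ingredients. We then construct fields that reproduce the data, which gives Theorem 2, and finish with Theorem 3.

Fields in $\mathcal B$ are bounded and Lipschitz, so their trajectories exist for all times. We write $T_n=[t_n-\omega h,t_n+\omega h]$. Operators act on vector fields componentwise.

### A.1 Posterior representation

**Theorem A.1 (Posterior ellipsoid).** *Set $\|e\|_\lambda^2=\|e\|_k^2+\lambda^{-1}|\mathcal Le|^2$. For all $g\in H$,*
$$\|g\|_k^2+\lambda^{-1}|Y_u-\mathcal Lg|^2=Q_u+\|g-\mu_u\|_\lambda^2,\qquad \sigma(z)=\max_{\|e\|_\lambda\le1}e(z). \tag{7}$$
*Consequently,*
$$(g(z)-\mu_u(z))^2\le\sigma^2(z)\big(\|g\|_k^2+\lambda^{-1}|Y_u-\mathcal Lg|^2-Q_u\big). \tag{8}$$

*Proof.* With $\alpha=(K+\lambda I)^{-1}Y_u$, we have $\mu_u=\mathcal L^*\alpha$ and $Y_u-\mathcal L\mu_u=\lambda\alpha$. Insert $g=\mu_u+e$ into the left-hand side of the first identity. The terms linear in $e$ cancel, and the constant term is $\alpha^TK\alpha+\lambda|\alpha|^2=Q_u$.

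The squared maximum in (7) equals $\langle k(z,\cdot),(I+\lambda^{-1}\mathcal L^*\mathcal L)^{-1}k(z,\cdot)\rangle_k$. This is $\sigma^2(z)$, because the inverse equals $I-\mathcal L^*(K+\lambda I)^{-1}\mathcal L$. ∎

### A.2 Local approximation

The point of the next two results is that local errors are square summable, with a sum that does not depend on $N$. For a fixed radius $R$, write $[v]_n=\sup_{|z-x_n|\le Rh}|v(z)|$.

**Theorem A.2 (Local suprema).** *For $a>d/2$, $v\in H^a$ and every set $\mathcal S$ of steps,*
$$\sum_{n\in\mathcal S}[v]_n^2\le c_{a,R}\,D(\mathcal S)\,h^{-d}\int(1+h^2|\xi|^2)^a|\hat v(\xi)|^2\,d\xi.$$

*Proof.* By scaling, assume $h=1$. Let $\zeta\in C_c^\infty$ equal one on the $R$-neighborhood of the unit cube. If $x_n\in j+[0,1)^d$, Sobolev embedding gives $[v]_n\le c\|\zeta(\cdot-j)v\|_{H^a}$. It remains to use
$$\sum_{j\in\mathbb Z^d}\|\zeta(\cdot-j)v\|_{H^a}^2\le c\|v\|_{H^a}^2 .$$
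This follows from the Leibniz rule for integer $a\ge0$, and by interpolation for other $a$. ∎

**Theorem A.3 (Approximation error).** *Let $\|g\|_k\le1$. There are polynomials $\pi_n$ of degree less than $P$ and numbers $\varepsilon_n\ge0$, with $\sum_{n\in\mathcal S}\varepsilon_n^2\le cD(\mathcal S)$ for every set $\mathcal S$ of steps, such that*

*(a) $|g\circ x-\pi_n|\le h^\nu\varepsilon_n$ on $T_n$.*

*For the interpolated scheme, in addition,*

*(b) $|x-p_n|\le h^{\nu+1}\varepsilon_n$ on $T_n$, and*

*(c) $|\mathcal L_ng-\mathcal I_ng|\le h^{\nu+1}\varepsilon_n$.*

*In particular, $\varepsilon_n\le c$ for all $n$.*

*Proof.* **Frequency splitting.** Write $v=v^\flat+v^\sharp$, where $v^\flat$ contains the frequencies $|\xi|\le1/h$. The functions $f,f^\flat,g,g^\flat$ have $H^s$ norm at most $c$, so their derivatives up to order $\ell$ are bounded by $c$.

Let $y$ solve $\dot y=f^\flat(y)$ with $y(t_n)=x_n$. Fix $R\le c$ such that $x$ and $y$ stay within distance $Rh$ of $x_n$ on $T_n$. With $\mathcal D=f^\flat\cdot\nabla$, define
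$$\eta_n(g)=h^{-\nu}\Big([f^\sharp]_n+\sum_{|\alpha|\le\ell}h^{|\alpha|}[\partial^\alpha g^\sharp]_n+h^P[\mathcal D^Pg^\flat]_n\Big).$$
We claim that
$$\sum_{n\in\mathcal S}\eta_n(g)^2\le cD(\mathcal S). \tag{9}$$

For $\partial^\alpha g^\sharp$, apply Theorem A.2 with $a=s-|\alpha|>d/2$. On $|\xi|>1/h$, we have $(1+h^2|\xi|^2)^a|\xi|^{2|\alpha|}\le2^ah^{2a}|\xi|^{2s}$. Hence
$$\sum_{n\in\mathcal S}[\partial^\alpha g^\sharp]_n^2\le cD(\mathcal S)h^{2\nu-2|\alpha|}.$$
The same argument covers $f^\sharp$.

The function $\mathcal D^Pg^\flat$ is a sum of at most $c$ products $\prod_{i=0}^P\partial^{\alpha_i}v_i$ with $\sum_i|\alpha_i|=P$. Each $v_i$ is $g^\flat$ or a component of $f^\flat$. Thus $\|v_i\|_\infty\le c$ and, since $P\ge s$, $\|v_i\|_{H^P}\le ch^{s-P}$. The Gagliardo–Nirenberg inequality (Nirenberg 1959) states that
$$\|\partial^\alpha v\|_{L^{2P/|\alpha|}}\le c\|v\|_\infty^{1-|\alpha|/P}\|v\|_{H^P}^{|\alpha|/P}\qquad(|\alpha|\le P).$$
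Together with Hölder's inequality, it gives $\|\mathcal D^Pg^\flat\|_{L^2}\le ch^{s-P}$. The Fourier transform of $\mathcal D^Pg^\flat$ is supported in $|\xi|\le(P+1)/h$. Theorem A.2 therefore yields
$$\sum_{n\in\mathcal S}[\mathcal D^Pg^\flat]_n^2\le cD(\mathcal S)h^{2\nu-2P},$$
which proves (9).

The argument also applies to $g=f_u$. We take $\varepsilon_n$ to be a sufficiently large constant multiple of $\eta_n(g)+\sum_u\eta_n(f_u)$.

**Part (a).** We have $\dot x-\dot y=f^\sharp(x)+f^\flat(x)-f^\flat(y)$. Gronwall's inequality gives $|x-y|\le ch[f^\sharp]_n$ on $T_n$. Let $\pi_n$ be the Taylor polynomial of degree $P-1$ of $g^\flat\circ y$ at $t_n$. Then $g\circ x=\pi_n+\rho_1+\rho_2$ with
$$\rho_1=g^\sharp\circ x+(g^\flat\circ y-\pi_n),\qquad \rho_2=g^\flat\circ x-g^\flat\circ y.$$
The $P$-th derivative of $g^\flat\circ y$ is $(\mathcal D^Pg^\flat)\circ y$, and the derivatives of $x$ of orders $1,\dots,\ell$ are bounded by $c$. Taylor's theorem and the chain rule give, on $T_n$,
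$$|\rho_1^{(i)}|\le ch^{\nu-i}\eta_n(g)\quad(0\le i\le\ell),\qquad |\rho_2|\le ch^{\nu+1}\eta_n(g). \tag{10}$$
This proves (a).

**Part (b).** Apply (10) to each $f_u$ and integrate from $t_n$. On $T_n$, the path $x$ differs from a polynomial of degree at most $P$ by at most $ch^{\nu+1}\sum_u\eta_n(f_u)$. The interpolation nodes of $p_n$ lie within $(2P+1)h\le\omega h$ of $t_n$ and are at least $h$ apart. Their Lagrange polynomials are therefore bounded by $c$ on $T_n$, and (b) follows.

**Part (c).** Since $g$ is Lipschitz, replacing $p_n$ by $x$ in $\mathcal L_ng$ costs at most $c\sup_{T_n}|x-p_n|$. What remains is the quadrature error for $g\circ x$. It vanishes for $\pi_n$ and is at most $2\sup|\rho_2|$ for $\rho_2$. For $\rho_1$, (4) and (10) bound it by
$$cJ^{-\ell}h_n^\ell h^{\nu-\ell}\eta_n(g)\le ch^{\nu+1}\eta_n(g).\qquad∎$$

**Theorem A.4 (Sampling inequality).** *Let $(\mathcal A_m)$ be either the averages $(\mathcal I_m)$ or the classical functionals $(\mathcal L_m)$. With $g$ and $\varepsilon_n$ as in Theorem A.3,*
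$$\sup_{[t_n,t_{n+1}]}|g\circ x|\le c\Big(h^\nu\varepsilon_n+\max_m|\mathcal A_mg|\Big),$$
*where $m$ ranges over the indices on the same trajectory with $t_m\in T_n$.*

*Proof.* Choose an interval $U\supset[t_n,t_{n+1}]$ of length $\omega h$ inside the observed time span, so that $U\subset T_n$. Each $\mathcal A_m$ integrates $g\circ x$ against a signed measure $\beta_m$ of mass one and total variation at most $\Lambda$.

Let $t\in U$. Some sampling time in $U$ is within $h$ of $t$, and it belongs to a block of $M+1$ consecutive sampling times in $U$. Hence some $\beta_m$ is supported in $U$ within distance $(M+1)h$ of $t$. Markov's inequality for polynomials gives $\sup_U|\pi_n'|\le2P^2(\omega h)^{-1}\sup_U|\pi_n|$. By the choice of $\omega$,
$$\Big|\pi_n(t)-\int\pi_n\,d\beta_m\Big|\le\Lambda(M+1)h\sup_U|\pi_n'|\le\tfrac12\sup_U|\pi_n|.$$
Theorem A.3(a) gives $|\int\pi_n\,d\beta_m|\le|\mathcal A_mg|+\Lambda h^\nu\varepsilon_n$. Taking the supremum over $t$ bounds $\sup_U|\pi_n|$, and a second use of (a) finishes the proof. ∎

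### A.3 Multistep methods

*Proof of Theorem 1.* (i) Let $r=Y_u-\mathcal Lf_u$, and apply Theorem A.3 to $f_u$, absorbing its norm into $c$. For the interpolated scheme, $Y_{n,u}=\mathcal I_nf_u$. Part (c) thus gives $|r|^2\le cD(\mathcal S)h^{2\nu+2}$.

For the classical scheme, put $\rho=f_u\circ x-\pi_n$. The method is exact on the antiderivatives of $\pi_n$, so
$$r_n=\sum_ja_{jn}\int_{t_n}^{t_{n+j}}\rho\,dt-\sum_jb_{jn}\rho(t_{n+j}).$$
By (3) and part (a), $|r|^2\le cD(\mathcal S)h^{2\nu}$. In both cases, (8) gives the claim.

(ii) Let $\|e\|_\lambda\le1$. Then $\|e\|_k\le1$, and $|\mathcal L_ne|\le h^\nu$ for $n\in\mathcal S_0$. The Cauchy–Schwarz inequality in Fourier space gives $\|e^\sharp\|_\infty\le ch^\nu$ and $\|\partial^\alpha e^\flat\|_\infty\le ch^{\nu-P}$ for $|\alpha|=P$.

Fix a cube. By Theorem A.3(b) and the boundedness of $f$, all evaluation points of its functionals lie in a ball of radius $ch$. On this ball, $e$ is within $ch^\nu$ of a Taylor polynomial $\pi$ of $e^\flat$ of degree $P-1$. Hence $|\mathcal L_n\pi|\le ch^\nu$ for the selected indices of the cube.

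By Cramer's rule and maximality of the volume, every other restricted functional of the cube is a combination of the selected ones with coefficients in $[-1,1]$. It follows that $|\mathcal L_ne|\le ch^\nu$ for all $n$, selected or not. For the interpolated scheme, Theorem A.3(c) also gives $|\mathcal I_ne|\le ch^\nu$. Theorem A.4 now yields $|e(x(t))|\le ch^\nu$, and (7) completes the proof. ∎

**Interpretation:** The RKHS norm controls the sum of all squared truncation errors. This is why $L$ and $N$ disappear.

For comparison with (2), note that (7) implies $\sigma^2(z)\ge k(z,z)\lambda/(\lambda+\|K\|)$. If $\|K\|\le\lambda$, the right-hand side of (2) is therefore at least $C\sqrt{k(z,z)/2}$. Otherwise $\|K\|>1$, the matrix norm in (2) is at least $1/2$, and the right-hand side is at least $\frac12C_\epsilon\sqrt{k(z,z)/\|K\|}$.

Since $\|K\|\le cN$ and $\sum_j|a_{jn}|\ge1/(Mh)$, the latter quantity is at least of order $L\sqrt N h^P$. The constant $L$ involves $P+1$ derivatives of $f$, which Sobolev embedding controls only if $P+1<\nu$. On a fixed time interval, this leaves an order of at least $h^{P-1/2}\ge h^{\nu-3/2}$.

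### A.4 Asymptotic exactness

We work under the assumptions of Theorem 2. Constants may now depend on $q$, and $h$ is sufficiently small.

The midpoints are $qh$ apart, so every ball of radius $O(h)$ meets at most $c$ segments. In particular, $D(\mathcal S)\le c$ for the set of all steps. Every segment shares an endpoint with another one. Hence
$$2qh\le|x_{n+1}-x_n|\le ch,\qquad h_n\ge h/c. \tag{11}$$
Theorem A.3(b) and $|\ddot x|\le c$ give
$$|z_{jn}-x_n-\theta_j(x_{n+1}-x_n)|\le ch^2\le qh/8. \tag{12}$$

The next result changes the observations of a function without changing its value at the test point.

**Theorem A.5 (Lifting of residuals).** *For every $z\in\mathbb R^d$ there is $\psi\in H$ with $\mathcal L\psi=0$, $\psi(z)=1$ and $\|\psi\|_k\le ch^{-\nu}$. There is also a linear map $E_z$ into $H$ with*
$$\mathcal LE_zv=v,\qquad (E_zv)(z)=0,\qquad \|E_zv\|_k\le ch^{-\nu}|v|.$$

*Proof.* Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the open unit ball and equal to one on the closed ball of radius $1/2$. The functions $\chi_n=\chi(2(\cdot-\bar x_n)/(qh))$ have disjoint supports. Separation and (12) give $\mathcal L_m\chi_n=0$ for $m\ne n$.

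Moreover, $\chi_n(z_{jn})=1$ whenever $|\theta_j-\frac12|\,|x_{n+1}-x_n|\le qh/8$. Since $J\ge h^{-1/\ell}$, (5) and (11) imply $\mathcal L_n\chi_n\ge1/c$. Thus
$$Ev=\sum_nv_n\chi_n/\mathcal L_n\chi_n$$
satisfies $\mathcal LEv=v$ and $\|Ev\|_\infty\le c|v|$. Disjointness gives $\|Ev\|_{H^i}\le ch^{d/2-i}|v|$ for $i=0$ and $i=P$. Interpolating between these norms and using $H=H^s$, we get $\|Ev\|_k\le ch^{-\nu}|v|$.

Next, let $\phi=\chi((\cdot-z)/(\delta h))$ with $0<\delta\le1$. At most $c$ of the numbers $\mathcal L_n\phi$ are nonzero. Take $h$ so small that the error $ch^2$ in (12) is at most $\delta h$. By (11), the nodes $\theta_j$ with $\phi(z_{jn})\neq0$ then lie in an interval of length at most $2\delta/q$. For small $h$, (5) gives $\mathcal L_n\phi\le3\delta/q$.

Consequently, $\|E\mathcal L\phi\|_\infty\le c\delta$, with $c$ independent of $\delta$. Fix $\delta$ such that this is at most $1/2$. The function $\phi-E\mathcal L\phi$ lies in the kernel of $\mathcal L$, has norm at most $ch^{-\nu}$, and has value at least $1/2$ at $z$. Dividing by this value gives $\psi$. Finally, set $E_zv=Ev-(Ev)(z)\psi$. ∎

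**Theorem A.6 (Correction to an exact flow).** *Let $g^0$ be a field with $\|g_u^0\|_k\le2C$ and $\mathcal Lg_u^0=Y_u$ for all $u$. For every $z$ there is a field $g$ with*
$$\Phi^g_{h_n}(x_n)=x_{n+1}\ \text{ for all }n,\qquad g(z)=g^0(z),\qquad \|g_u-g_u^0\|_k\le ch\ \text{ for all }u.$$

*Proof.* Let $v=(v_n)$ consist of one vector in $\mathbb R^d$ per step, with $|v|\le h^\nu$. Define
$$g^v=g^0+E_zv,\qquad e=g^v-f,\qquad F_n(v)=\frac{\Phi^{g^v}_{h_n}(x_n)-x_{n+1}}{h_n}.$$
The components of $g^v$ and $e$ have norm at most $c$. We seek a zero of $F$.

Since $\mathcal If=Y$ and $\mathcal Lg^v=Y+v$, Theorem A.3(c) gives
$$|\mathcal Ie-v|=|(\mathcal I-\mathcal L)g^v|\le ch^{\nu+1}. \tag{13}$$
In particular, $|\mathcal Ie|\le ch^\nu$. Put $e_n=\sup_{[t_n,t_{n+1}]}|e\circ x|$. By (11), each index $m$ occurs in the maximum of Theorem A.4 for at most $c$ values of $n$. Squaring and summing that inequality gives
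$$\sum_ne_n^2\le ch^{2\nu}. \tag{14}$$

Let $y$ solve $\dot y=g^v(y)$ with $y(t_n)=x_n$. Then
$$\dot y-\dot x=e(x)+g^v(y)-g^v(x).$$
Gronwall's inequality gives $|y-x|\le che_n$ on the step. Averaging the same equation over the step yields $|F_n(v)-\mathcal I_ne|\le che_n$. Together with (13) and (14), this shows
$$|F(v)-v|\le c_0h^{\nu+1}\qquad\text{whenever }|v|\le h^\nu.$$

For $c_0h\le1$, the continuous map $v\mapsto v-F(v)$ sends the closed ball of radius $c_0h^{\nu+1}$ into itself. Brouwer's theorem gives a point $v$ of this ball with $F(v)=0$. By Theorem A.5, $g=g^v$ has the other two properties. ∎

*Proof of Theorem 2.* Inserting $\psi/\|\psi\|_k$ into (7) gives $\sigma(z)\ge h^\nu/c$.

**Outer inclusion.** Let $g\in\mathcal B$ reproduce the data. Theorem A.3(c) applies with $g$ as the true field, so $|Y_u-\mathcal Lg_u|\le ch^{\nu+1}$. The function $\tilde g_u=g_u+E_z(Y_u-\mathcal Lg_u)$ satisfies
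$$\mathcal L\tilde g_u=Y_u,\qquad \tilde g_u(z)=g_u(z),\qquad \|\tilde g_u\|_k^2\le\|g_u\|_k^2+ch.$$
Applying (8) to $\tilde g_u$ shows that $g(z)\in B_{ch}(z)$. For $g=f$, (7) also gives $Q_u\le\|f_u\|_k^2+ch$.

**Inner inclusion.** Let $y\in B_{-c_1h}(z)$, with $c_1>0$ to be chosen. Let $e^*$ attain the maximum in (7), and put
$$g_u^1=\mu_u+\frac{y_u-\mu_u(z)}{\sigma(z)}\,e^*,\qquad r_u=Y_u-\mathcal Lg_u^1 .$$
Then $g^1(z)=y$, and (7) gives $\|g_u^1\|_k^2+\lambda^{-1}|r_u|^2\le C^2-c_1h$.

Set $g_u^0=g_u^1+E_zr_u$, so that $\mathcal Lg_u^0=Y_u$ and $g^0(z)=y$. Since $\lambda\le h^{2\nu+1}$, the Cauchy–Schwarz inequality yields
$$\|g_u^0\|_k^2\le\big(\|g_u^1\|_k+c\sqrt h\,\lambda^{-1/2}|r_u|\big)^2\le(1+ch)(C^2-c_1h).$$
Theorem A.6 provides a field $g$ that reproduces the data and satisfies $g(z)=y$ and $\|g_u\|_k^2\le C^2-c_1h+c_2h$. The constant $c_2$ does not depend on $c_1$. Choosing $c_1=c_2$ gives $g\in\mathcal B$, and hence $y\in V(z)$. ∎

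**Interpretation:** Lifting a residual into the RKHS costs a factor $h^{-\nu}$. The residual of the interpolated scheme has size $h^{\nu+1}$. The linear GP constraints and the nonlinear flow constraints can therefore be exchanged at a cost of $O(h)$ in norm.

### A.5 Gap of the classical scheme

*Proof of Theorem 3.* Constants may now depend on the trajectory. It is strictly monotone, with speed bounded below. Hence the data are separated, and $\Delta=|x_{n+1}-x_n|\asymp h$.

Let $\Gamma=x([0,T])$, and let $f_\Gamma$ be the function of least norm that agrees with $f$ on $\Gamma$. Put $\varrho=(C^2-\|f_\Gamma\|_k^2)^{1/2}>0$.

**Classical intervals.** For $z\in\Gamma_n$, put $w=2|z-\bar x_n|/\Delta$ and $\phi(z)=1-3w^2+2w^3$. Extend $\phi$ by zero. Then $\phi\in H^2$ vanishes at all sampled states, $\phi(\bar x_n)=1$, and
$$\|\phi\|_k^2=192\Delta^{-3}+O(\Delta^{-1}).$$
The numbers $t$ with $\|f_\Gamma+t\phi\|_k\le C$ form an interval of length at least $2\varrho/\|\phi\|_k$. Every interval as in the theorem therefore has length at least
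$$(2-o(1))\,\varrho\sqrt{\Delta^3/192}. \tag{15}$$

**The interpolated scheme.** By (7) and Theorem 2, $\|\mu\|_k^2\le Q\le c$. By Theorem 1(ii) and Theorem 2, $\mu\to f$ on $\Gamma$. Every weak limit point of $\mu$ thus agrees with $f$ on $\Gamma$, so $\liminf Q\ge\|f_\Gamma\|_k^2$. Hence $\sqrt{C^2-Q+ch}\le\varrho+o(1)$.

To bound $\sigma(\bar x_n)$, let $\|e\|_\lambda\le1$. Then $|\mathcal L_ne|\le h^2$, and Theorem A.3(c) gives $|\mathcal I_ne|\le ch^2$. Theorem 1(ii) gives $|e|\le ch^{3/2}$ on $\Gamma$. Since $h|\dot x|/\Delta=1+O(h)$ on the step, a change of variables shows that $\Delta^{-1}\int_{\Gamma_n}e=O(h^2)$.

The error formula of the midpoint rule is
$$\frac1\Delta\int_{\Gamma_n}e(z)\,dz-e(\bar x_n)=\frac1{2\Delta}\int_{\Gamma_n}\operatorname{dist}(z,\partial\Gamma_n)^2\,e''(z)\,dz.$$
Because $\|e''\|_{L^2}\le1$, the right-hand side has modulus at most $\sqrt{\Delta^3/320}$. By (7), $\sigma(\bar x_n)\le(1+o(1))\sqrt{\Delta^3/320}$.

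The interval $B_{ch}(\bar x_n)$ therefore has length at most $(2+o(1))\varrho\sqrt{\Delta^3/320}$. Comparing with (15) and using $320/192=5/3$ proves the claim. ∎
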